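# Repeated wavelet thresholding for data with correlated noise: a hierarchy of rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In white noise, one pass of wavelet thresholding is nearly minimax over a Besov body. We show that stationary noise can require an unbounded number of passes, and we find what each pass contributes. For a body of smoothness $\alpha\ge 1/p$, where $1\le p<2$, we construct periodic stationary Gaussian noise that depends on the sample size $n$ and satisfies the conditions of Johnstone and Silverman. For this noise, the best maximum risk with a fixed number $d$ of passes is $n^{-r_d+o(1)}$, where

$$r_d=\frac{2\alpha-(2/p-1)(1-p/2)^d}{2\alpha+1}.$$

The lower bound allows affine maps of any dimension between passes, provided that the product of their norms is $n^{o(1)}$. It allows coordinatewise rules with bounded Lipschitz constant and derivative of bounded variation. When the product of norms is polylogarithmic, the number of passes needed to come within logarithmic factors of the minimax risk is of order $\log\log n$. For one pass, the lower bound holds for measurable rules under only a subexponential bound on size, and so covers prewhitening and thresholding in any basis. When $p=1$, no periodic stationary Gaussian noise makes one pass lose a larger power of the minimax risk.

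**Key Words and Phrases:** Besov body, Depth separation, Iterative thresholding, Level-dependent thresholding, Minimax estimation, Prewhitening, Stationary noise.

## 1 Introduction

Consider the recovery of a function $f$ from data

$$Y_i=f\{(i-1)/n\}+e_i,\qquad i=1,\dots,n, \tag{1}$$

in which the errors are stationary and Gaussian, with known covariance. Johnstone and Silverman (1994) proposed thresholding the wavelet coefficients of $Y$, with a separate threshold at each level. They proved that this rule is optimal in order of magnitude relative to an ideal keep-or-kill risk. They also asked how it compares with whitening the data before thresholding.

Both procedures apply a linear map, treat the resulting coordinates one at a time, and apply another linear map. Behind the comparison is therefore a broader question. Given the noise, is some procedure of this form always nearly minimax for spatially inhomogeneous functions? If not, how often must the operation be repeated?

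We show that the answer to the first question is negative, even under Johnstone and Silverman's own conditions. For the noise we construct, which like theirs may vary with $n$, we also answer the second. Take the Besov indices $\alpha=p=1$, associated with bounded variation and the bump algebra. The best rates with $0,1,2,3,\dots$ passes are then

$$n^{-1/3},\quad n^{-1/2},\quad n^{-7/12},\quad n^{-5/8},\quad\dots,$$

while the minimax rate is $n^{-2/3}$. These rates hold up to factors $n^{o(1)}$, among the estimators of gain $n^{o(1)}$ defined in Section 2.1. The familiar gap between linear and threshold estimators thus becomes the first of infinitely many gaps.

Section 2 sets out the classes of estimators, and Section 3 constructs the noise. Section 4 gives an estimator attaining each rate. The main result is the matching lower bound of Section 5. It uses a prior made of spikes of $d+1$ widely separated heights, in which each of the first $d$ heights forces one further pass to act almost linearly on the smaller spikes. Section 6 treats a single pass under much weaker restrictions. It also shows that, for our noise, level-dependent thresholding has the best one-pass exponent, whereas prewhitening does no better in exponent than a linear estimator.

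Earlier work on one-pass methods has mainly identified situations in which they succeed. See Donoho and Johnstone (1994, 1998) for white noise, and Johnstone (1999) for models of short- and long-range dependence. For inverse problems see Donoho (1995), Abramovich and Silverman (1998) and Neelamani *et al.* (2004). The closest work is that of Kalifa and Mallat (2003), who obtain near minimaxity when one basis suits the signal class and nearly diagonalises the covariance. Kotekal and Gao (2023) show how equicorrelation can be exploited in sparse estimation.

Our upper bound uses established ideas. These are the restricted isometry property of random Fourier measurements (Candès and Tao, 2006; Rudelson and Vershynin, 2008) and iterative thresholding (Daubechies *et al.*, 2004; Blumensath and Davies, 2009).

An estimator with $d$ passes is a neural network with $d$ hidden layers, as in Gregor and LeCun (2010). Separations between depths, for other targets, are due to Eldan and Shamir (2016), Telgarsky (2016) and Parkinson *et al.* (2024). Bamberger *et al.* (2023) show that rectified linear networks with one hidden layer and no biases fail at sparse recovery. Celentano *et al.* (2020) bound the error of iterations whose linear steps multiply by a given random design matrix or its transpose. The strategy of removing one layer at a time by randomisation comes from circuit complexity (Impagliazzo *et al.*, 1997; Chen *et al.*, 2018). We know of no earlier result that gives the exact risk exponent at every depth with freely chosen linear maps and unrestricted width.

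## 2 Threshold estimators and their risk

### 2.1 Definitions and notation

Let $n=2^J$, and let $e\sim N(0,\Gamma)$ with $\Gamma$ positive definite and circulant. Frequencies are integers $\nu$ in $(-n/2,n/2]$.

We use the periodic discrete Meyer wavelet transform $\mathcal W$ (Kolaczyk, 1994), and need only the following properties. It is a real orthogonal matrix. Its rows are a constant vector and, for each level $j=0,\dots,J-1$, the $2^j$ translates of one vector by multiples of $n2^{-j}$. The Fourier transform of that vector vanishes unless

$$2^j/3<|\nu|<2^{j+2}/3. \tag{2}$$

Write $\mathbf f$ for the sampled signal, and put $w=n^{-1/2}\mathcal WY$ and $\theta=n^{-1/2}\mathcal W\mathbf f$. Then $w\sim N(\theta,V)$ with $V=n^{-1}\mathcal W\Gamma\mathcal W^T$. The risk $R(\hat\theta,\theta)=E\|\hat\theta-\theta\|^2$ is the average mean square error in (1). Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

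Fix $1\le p<2$ and $\alpha\ge1/p$, and set

$$\alpha'=\alpha+\tfrac12-\tfrac1p,\qquad \kappa=1-\tfrac p2,\qquad r=\frac{2\alpha}{2\alpha+1},\qquad r_d=\frac{2\alpha-(2/p-1)\kappa^d}{2\alpha+1}.$$

Note that $0<\kappa\le\frac12$ and $2\kappa/p=2/p-1\le1$. Positive constants $c$ and $C$ depend only on $\alpha$ and $p$, and $n$ is always assumed to exceed such a constant.

The Besov body $\Theta$ consists of the vectors whose constant coefficient lies in $[-1,1]$ and whose levels satisfy $\|\theta_j\|_p\le2^{-j\alpha'}$. The third Besov index is thus $q=\infty$. Theorems 1–3 hold for every $q$, because their lower bounds use only one level. Write $R^*=\inf_{\hat\theta}\sup_\Theta R(\hat\theta,\theta)$ for the unrestricted minimax risk.

Call $\eta:\mathbb R\to\mathbb R$ a *gate* if it is 1-Lipschitz and its right derivative $\eta'$ has total variation at most 2. Examples are the identity, the function $x_+$, and every soft threshold function $\eta_s(x,\lambda)=\operatorname{sgn}(x)(|x|-\lambda)_+$. Every Lipschitz function with derivative of bounded variation is a multiple of a gate.

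A *$d$-pass estimator* has the form

$$\hat\theta=L_{d+1}\circ H_d\circ L_d\circ\dots\circ H_1\circ L_1(w). \tag{3}$$

Here each $L_l$ is an affine map, with linear part $A_l$, between Euclidean spaces of any finite dimensions. Each $H_l$ applies a gate to every coordinate, and the gates may all differ. The maps and gates are nonrandom, but may depend in any way on $\Gamma$ and $\Theta$. Identity gates allow the data and earlier results to be carried forward.

The *gain* of (3) is $\prod_l\|A_l\|$. Level-dependent soft thresholding, for example, has one pass and gain 1. Let $R_d(K)$ be the infimum of $\sup_\Theta R(\hat\theta,\theta)$ over $d$-pass estimators of gain at most $K$.

### 2.2 Standard risk bounds

If $\sigma_i^2=V_{ii}$, the oracle inequality of Donoho and Johnstone (1994) states that

$$E\{\eta_s(w_i,\sigma_i\sqrt{2\log n})-\theta_i\}^2\le(1+2\log n)(n^{-1}\sigma_i^2+\theta_i^2\wedge\sigma_i^2). \tag{4}$$

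Since $x^2\wedge\sigma^2\le\sigma^{2-p}|x|^p$, we have

$$\sup_\Theta\sum_i(\theta_i^2\wedge n^{-1})\le n^{-1}+\sum_j\min(2^jn^{-1},\,n^{-\kappa}2^{-jp\alpha'})\le Cn^{-r}. \tag{5}$$

Conversely, $\Theta$ contains a cube with side of order $n^{-1/2}$ and dimension of order $n^{1/(2\alpha+1)}$. Independent two-point priors on this cube give a lower bound in white noise. Adding independent noise cannot reduce a minimax risk, so

$$R^*\ge cn^{-r}\qquad\text{whenever }\Gamma\succeq I. \tag{6}$$

We shall also use the deterministic inequality

$$|\eta_s(x+y,\lambda)-x|\le(|x|\wedge2\lambda)+|\eta_s(y,\lambda)|. \tag{7}$$

This is immediate when $|y|\le\lambda$. The general case follows because $\eta_s$ is 1-Lipschitz and $|y-\eta_s(y,\lambda)|\le\lambda$.

## 3 A stationary noise process

### 3.1 Construction and conditions

The noise is white, apart from extra power at about half the frequencies of one band. Let $N=2^{j_*}$ be the least power of 2 that is at least $n^{1/(2\alpha+1)}$. Then

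$$N^{-2\alpha'}\,N^{1-2/p+(2/p-1)\kappa^d}\asymp n^{-r_d}. \tag{8}$$

Let $\mathcal B=\{\nu:N/3<|\nu|<4N/3\}$. Choose independent fair signs $\chi_0,\dots,\chi_{N/2}$, and extend them to an even sequence of period $N$. Let $\Pi$ be the projection onto the frequencies $\nu\in\mathcal B$ with $\chi_\nu=1$, and define

$$\Gamma_n=I+h\Pi,\qquad h=N^{2/p-1}. \tag{9}$$

The signs are chosen once, and are then fixed and known.

Johnstone and Silverman (1994, conditions (11) and (13)) require two quantities to remain bounded. One is the sum of squared autocorrelations, and the other is $k_n=(n^{-1}\operatorname{tr}\Gamma_n)(n^{-1}\operatorname{tr}\Gamma_n^{-1})$. As $\Pi$ has rank at most $2N$ and $\alpha\ge1/p$, the first is at most

$$n^{-1}\operatorname{tr}\Gamma_n^2\le1+CN^{4/p-2-2\alpha}\le C,$$

and the second satisfies $1\le k_n\le1+2Nh/n\le 1+C/N$. Both conditions therefore hold. Indeed $k_n\to1$, so their upper and lower oracle bounds for this noise agree even in the leading constant.

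### 3.2 Two geometric properties

Let $x_\nu$ be the wavelet transform of the unit-norm complex exponential of frequency $\nu$, and put

$$D=\sum_{\nu\in\mathcal B}\chi_\nu x_\nu x_\nu^*.$$

This is a real symmetric matrix of norm 1. By (2), its entries vanish outside the *central levels* $j_*-1,j_*,j_*+1$, which contain $7N/2$ coefficients.

**Lemma 1** *Let $\beta=C_0\log^3N$, for a sufficiently large absolute constant $C_0$. With probability at least $0.99$ over the signs,*

$$|\langle v,Du\rangle|\le\beta N^{-1/2}(\|v\|_1\|u\|+\|v\|\,\|u\|_1)\qquad\text{for all }u,v\in\mathbb R^n. \tag{10}$$

**Proof.** We use the following result of Rudelson and Vershynin (2008, Section 3). Take at most $m$ vectors $y_i\in\mathbb C^m$ with entries bounded by 1, and independent fair signs $\chi_i$. Writing $y_{i,T}$ for the restriction to a set $T$ of coordinates,

$$E\max_{|T|\le k}\Big\|\sum_i\chi_iy_{i,T}y_{i,T}^*\Big\|\le C\sqrt k\,\log^2m\;\max_{|T|\le k}\Big\|\sum_iy_{i,T}y_{i,T}^*\Big\|^{1/2}.$$

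The entries of $x_\nu$ at any one level have equal modulus, so for $\nu\in\mathcal B$ they are bounded by $\sqrt{2/N}$. The $x_\nu$ are orthonormal, and $\mathcal B$ splits into four sets within each of which the signs are independent. Hence $\delta_k=\max_{|T|\le k}\|D_{TT}\|$ satisfies $E\delta_k\le C\sqrt{k/N}\log^2N$.

Apply Markov's inequality to the sum of $\delta_k\sqrt{N/k}$ over dyadic $k\le N$. Since $\delta_k$ is increasing and at most 1, with probability $0.99$ we have $\delta_k\le C\sqrt{k/N}\log^3N$ for all $k$.

For unit vectors $u$ and $v$, take $k=\lceil\max(\|u\|_1^2,\|v\|_1^2)\rceil$. Divide the coordinates of $u$, in decreasing order of modulus, into groups of $k$. The norms of the groups sum to at most $1+\|u\|_1/\sqrt k\le2$, and the same holds for $v$. Thus $|\langle v,Du\rangle|\le4\delta_{2k}$, which gives (10). ∎

From now on, except in Theorem 4 and the closing remarks, the covariance is (9), with any signs satisfying (10).

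The signal with coefficient vector $a\in\mathbb R^N$ at level $j_*$ has Fourier transform $\hat\psi(\nu)\hat a(\nu\bmod N)$, where $\hat\psi$ is supported in $\mathcal B$. Because the signs have period $N$, both $D$ and $\mathcal W\Pi\mathcal W^T$ map this level into itself. They act on it as $2Q-I$ and $Q$ respectively, where $Q$ is an orthogonal projection of $\mathbb R^N$.

The next lemma says that a linear statistic which avoids the extra noise must involve many coefficients.

**Lemma 2** *The diagonal entries of $Q$ lie in $[\frac14,\frac34]$. If $a\in\mathbb R^N$ and $\|Qa\|\le\|a\|/10$, then $a_i^2\ge\|a\|^2/(20N)$ for at least $N/(32\beta^2)$ indices $i$.*

**Proof.** Let $k=\lfloor N/(16\beta^2)\rfloor$. If $u$ is a unit vector with at most $k$ nonzero entries, (10) gives $|2\|Qu\|^2-1|\le\frac12$. This proves the first assertion, and also shows that $\|(I-Q)u\|^2\le\frac34$.

Suppose $\|a\|=1$. Let $T$ index the $k$ entries of $a$ that are largest in modulus, and take $u=a_T/\|a_T\|$. Then

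$$\|a_T\|=\langle Qa,u\rangle+\langle a,(I-Q)u\rangle\le0.1+\sqrt{3/4}<0.97.$$

The squares of the remaining entries sum to more than $1/20$, so one of them exceeds $1/(20N)$. The same is then true of $a_i^2$ for every $i\in T$. ∎

## 4 Estimation by repeated thresholding

### 4.1 The estimator

Choose $c_1=c_1(\alpha,p)$ so that, for every $\theta\in\Theta$, the central levels together have $\ell_p$ norm at most $c_1N^{-\alpha'}$. Put

$$\lambda_l=(6\beta)^{1/\kappa}N^{-(1-\kappa^l)/p},\qquad l=0,1,\dots.$$

Starting from $\hat\theta^{(0)}=0$, obtain $\hat\theta^{(l)}$ by soft thresholding the vector

$$w-D(w-\hat\theta^{(l-1)}). \tag{11}$$

The threshold is $c_1N^{-\alpha'}\lambda_l$ at the central levels and $\sqrt{2n^{-1}\log n}$ elsewhere. The filter $I-D$ removes the extra noise exactly, but makes the coefficients of the signal interfere with one another. Each pass uses the previous estimate to cancel part of that interference.

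The map $(w,x)\mapsto(w,(I-D)w+Dx)$ has norm less than 3. Thus $\hat\theta^{(d)}$ is a $d$-pass estimator of gain at most $3^d$.

### 4.2 Risk of the estimator

**Theorem 1** *For the noise of Section 3, and $0\le d\le\log n$,*

$$R_d(3^d)\le C(\log n)^6\,n^{-r_d}.$$

**Proof.** For $d=0$, keep the coefficients below the central levels and set the others to zero. The risk is at most $N/n+CN^{-2\alpha'}\le Cn^{-r_0}$.

Now let $d\ge1$. Outside the central levels the noise is white, and (4) and (5) bound the risk by $Cn^{-r}\log n$. We may therefore restrict all vectors to the central levels.

Write $w=\theta+z+n^{-1/2}\xi$, where $\xi$ is standard normal and $Dz=z$. Then (11) equals

$$\theta+D(\hat\theta^{(l-1)}-\theta)+n^{-1/2}(I-D)\xi.$$

Both $D$ and soft thresholding are 1-Lipschitz. Replacing $\xi$ by zero therefore changes $\hat\theta^{(d)}$ by at most $2dn^{-1/2}\|\xi\|$, whose mean square is at most $Cd^2n^{-r}$. So it suffices to treat $\xi=0$.

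Divide all vectors by $c_1N^{-\alpha'}$, so that $\|\theta\|_p\le1$ and $\|\theta\|_1\le2N^{1-1/p}$. We claim that $u_l=\hat\theta^{(l)}-\theta$ satisfies

$$\|u_l\|\le3\lambda_l^\kappa,\qquad\|u_l\|_1\le3N^{1-1/p}. \tag{12}$$

This holds for $l=0$. Assume it for $l-1$, and put $v=\eta_s(Du_{l-1},\lambda_l)$ and $\omega=3\beta N^{1/2-1/p}$. Since $(6\beta)^{1/\kappa}\ge36\beta^2$,

$$\beta N^{-1/2}\|u_{l-1}\|\le18\beta^2N^{-(1-\kappa^l)/p}\le\lambda_l/2.$$

By the definition of soft thresholding and (10),

$$\|v\|^2+\lambda_l\|v\|_1=\langle v,Du_{l-1}\rangle\le\tfrac12\lambda_l\|v\|_1+\omega\|v\|.$$

It follows that $\|v\|\le\omega\le\lambda_l^\kappa$ and $\|v\|_1\le2\omega^2/\lambda_l\le N^{1-1/p}$.

By (7), $|u_l|\le(|\theta|\wedge2\lambda_l)+|v|$ in each coordinate. The first term has Euclidean norm at most $(2\lambda_l)^\kappa$ and $\ell_1$ norm at most $\|\theta\|_1$. This proves (12).

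Finally, $\lambda_d^{2\kappa}=36\beta^2N^{1-2/p+(2/p-1)\kappa^d}$. Restoring the scale and using (8) completes the proof. ∎

## 5 A lower bound for any number of passes

### 5.1 The main theorem

**Theorem 2** *For the noise of Section 3, all $d\ge0$ and all $K\ge1$,*

$$R_d(K)\ge(K\log n)^{-C3^d}\,n^{-r_d}.$$

The number of coordinates used by the passes does not enter this bound.

**Corollary** *For the noise of Section 3, the following statements hold.*

*(a) If $d$ is fixed, $K_n\ge3^d$ and $K_n=n^{o(1)}$, then $R_d(K_n)=n^{-r_d+o(1)}$.*

*(b) We have $cn^{-r}\le R^*\le C(\log n)^6n^{-r}$. The upper bound is attained with $\lceil\log\log n/\log(1/\kappa)\rceil$ passes and gain at most $\log^2n$.*

*(c) If $R_d(\log^An)\le R^*\log^An$ for a fixed $A>0$, then $d\ge\{1-o(1)\}\log\log n/\log(3/\kappa)$.*

Part (a) combines the two theorems. Part (b) follows from (6) and Theorem 1, since the stated number of passes makes $\kappa^d\le1/\log n$. In (c), Theorem 2 and (b) give $\kappa^d\log n=O(3^d\log\log n)$.

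### 5.2 Specifying the prior

We consider only signals confined to level $j_*$, and count only the loss at that level. Multiply the data and the estimator by $N^{\alpha'}$. This preserves the form (3) and the gain, because $x\mapsto b^{-1}\eta(bx)$ is a gate whenever $\eta$ is a gate and $b>0$. The signal now ranges over the unit $\ell_p$ ball of $\mathbb R^N$.

Since $N^{2\alpha'}h/n=N^{2\alpha}/n\ge1/N$, the scaled data can be written as

$$\theta+Z+Z',\qquad Z\sim N(0,N^{-1}Q). \tag{13}$$

Here $Z$ is confined to level $j_*$, and $Z'$ is an independent centred Gaussian vector in $\mathbb R^n$.

For $s\le N$ a power of 2 and $t>0$, define a distribution $\pi(s,t)$ on $\mathbb R^N$ as follows. Divide the coordinates into $s$ equal blocks. Independently in each block, select one coordinate uniformly and give it a value uniform on $[-t,t]$. The other coordinates are zero. If $U\sim\pi(s,t)$, then $\|U\|_p\le ts^{1/p}$, and $U$ has mean zero and covariance $N^{-1}\rho^2I$, where $\rho^2=st^2/3$.

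Let $C_1\ge1$ be the absolute constant of Lemma 4 below, and set

$$\varepsilon=(100\,C_1^{3/2}\beta^3K^2)^{-3^d}.$$

For $l=0,\dots,d$, let $s_l$ be the least power of 2 that is at least $6\varepsilon^{-1}N^{1-\kappa^l}$. If $s_d>N$, then $N^{\kappa^d}<6/\varepsilon$. In that case $\varepsilon n^{-r_d}\le Cn^{-r}$, and Theorem 2 follows from (6). We may therefore assume that $s_d\le N$.

Put $t_l=s_l^{-1/p}/(d+1)$ and $\rho_l^2=s_lt_l^2/3$. In the ratio $Nt_l^2/\rho_{l-1}^2=3Ns_l^{-2/p}s_{l-1}^{2/p-1}$ the powers of $N$ cancel, and we obtain

$$\rho_l^2\le Nt_l^2\le\varepsilon\rho_{l-1}^2,\qquad l=1,\dots,d. \tag{14}$$

The prior is the distribution of $\theta=U_0+\dots+U_d$, where the $U_l\sim\pi(s_l,t_l)$ are independent. It is supported in the unit $\ell_p$ ball. Since $\sum\rho_l^2\le1$, we can also split the noise $Z$, and write the data as

$$X_0+\dots+X_d+Z'',\qquad X_l=U_l+\rho_lN^{-1/2}Q\xi_l. \tag{15}$$

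The $\xi_l$ are standard normal, and all the $U_l$, the $\xi_l$ and $Z''$ are independent.

### 5.3 Two key lemmas

The first lemma shows that no linear function of $X_l$ is concentrated near a point.

**Lemma 3** *Let $U\sim\pi(s,t)$ have support $T$. Let $X=U+\rho N^{-1/2}Q\xi$, with $\xi$ an independent standard normal vector, and let $\|a\|=1$.*

*(a) If $\|Qa\|\le1/10$, then $\|a_T\|^2\ge cs/(\beta^2N)$, except with probability at most $\exp(-cs/\beta^2)$.*

*(b) For all $x$ and all $\delta>0$, $\;P(|\langle a,X\rangle-x|\le\delta\rho N^{-1/2})\le C(\beta\delta+\beta^2/s)$.*

*(c) $E\langle a,X\rangle^2\le2\rho^2/N$ and $E\langle a,X\rangle^4\le Ct^2\rho^2/N$.*

*(d) For every $N\times N$ matrix $B$, $\;E\|BX-U\|^2\ge\rho^2/8$.*

**Proof.** (a) Count the members of $T$ among the indices supplied by Lemma 2. This count is a sum of independent Bernoulli variables, with mean at least $s/(32\beta^2)$. By Chernoff's bound it is at least half its mean, except with the stated probability.

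(b) If $\|Qa\|>1/10$, the Gaussian part of $\langle a,X\rangle$ has density at most $C\sqrt N/\rho$. Otherwise, condition on a support $T$ for which the inequality in (a) holds. Then $\langle a,U\rangle$ is a sum of independent uniform variables. It has a log-concave density, with variance at least $c\rho^2/(\beta^2N)$. A log-concave density is bounded by the reciprocal of its standard deviation. The exceptional supports have probability at most $C\beta^2/s$, and (b) follows.

(c) The first bound is immediate. The $s$ independent centred terms of $\langle a,U\rangle$ are bounded by $t$, so $E\langle a,U\rangle^4\le3\rho^4/N^2+t^2\rho^2/N$. The Gaussian part has fourth moment at most $3\rho^4/N^2$, and $\rho^2/N\le t^2$.

(d) The expectation equals $N^{-1}\rho^2(\|B-I\|_F^2+\|BQ\|_F^2)$. Since $Q=BQ-(B-I)Q$, the sum in parentheses is at least $\frac12\|Q\|_F^2$. By Lemma 2 this is at least $N/8$. ∎

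Fix an estimator of gain at most $K$, and condition on $Z''$ in (15). Its output at level $j_*$ is then a $d$-pass function $F:\mathbb R^N\to\mathbb R^N$ of $X_0+\dots+X_d$, again of gain at most $K$. By rescaling the gates, we may write

$$g_1=L_1,\qquad g_{l+1}=L_{l+1}\circ H_l\circ g_l,\qquad F=Kg_{d+1},$$

with $\|A_l\|\le1$ for all $l$. In particular, every $g_l$ is 1-Lipschitz.

Put $S_m=X_0+\dots+X_m$, and let $\mathcal F_m$ be generated by $U_0,\xi_0,\dots,U_m,\xi_m$. Let $S_{-1}=0$, and let $\mathcal F_{-1}$ be trivial. Define $\varepsilon_1=\varepsilon$ and $\varepsilon_{l+1}=C_1\beta^2\varepsilon_l^{1/3}$. By induction,

$$\varepsilon\le\varepsilon_l\le(C_1\beta^2)^{3/2}\varepsilon^{3^{1-l}}\le(10K)^{-2},\qquad1\le l\le d+1. \tag{16}$$

The second lemma is the central step. Once the $l-1$ largest components of the input are fixed, the first $l-1$ passes respond almost linearly to each of the others.

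**Lemma 4** *If $C_1$ is a sufficiently large absolute constant, then for $l=1,\dots,d+1$ there is an $\mathcal F_{l-2}$-measurable matrix $B_l$, with $\|B_l\|\le1$, such that*

$$E\|g_l(S_m)-g_l(S_{m-1})-B_lX_m\|^2\le\varepsilon_l\rho_m^2,\qquad l-1\le m\le d. \tag{17}$$

**Proof.** For $l=1$, take $B_1=A_1$. Suppose the assertion holds for some $l\le d$. Let $\eta_i$ be the gates of $H_l$, and let $a_i$ be the rows of $B_l$. Since $B_l$ has $N$ columns,

$$\sum_i\|a_i\|^2\le N, \tag{18}$$

however many rows there are. Define

$$v=g_l(S_{l-2})+B_lX_{l-1},\qquad B_{l+1}=A_{l+1}\operatorname{diag}\{\eta_i'(v_i)\}B_l.$$

The matrix $B_{l+1}$ is $\mathcal F_{l-1}$-measurable and has norm at most 1.

Fix $m$ with $l\le m\le d$, and write $u=g_l(S_{m-1})$ and $y=B_lX_m$. Apply (17) with index $l-1$ in place of $m$, then the Lipschitz property of $g_l$, and then (14). This gives

$$E\|u-v\|^2\le2\varepsilon_l\rho_{l-1}^2+2E\|S_{m-1}-S_{l-1}\|^2\le2\varepsilon_l\rho_{l-1}^2+4\sum_{k\ge l}\rho_k^2\le10\varepsilon_l\rho_{l-1}^2. \tag{19}$$

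Set $\zeta_i=\eta_i(u_i+y_i)-\eta_i(u_i)-\eta_i'(v_i)y_i$. Because $A_{l+1}$ and $H_l$ are 1-Lipschitz,

$$\|g_{l+1}(S_m)-g_{l+1}(S_{m-1})-B_{l+1}X_m\|\le\|g_l(S_m)-u-y\|+\|\zeta\|. \tag{20}$$

By (17), the first term on the right has mean square at most $\varepsilon_l\rho_m^2$. It remains to bound $\zeta$. Rows with $a_i=0$ have $\zeta_i=0$ and may be ignored.

Let $\mu_i$ be the total variation measure of $\eta_i'$, which has mass at most 2. For $\delta>0$ put $b_i=\delta\rho_{l-1}N^{-1/2}\|a_i\|$. We always have $|\zeta_i|\le2|y_i|$. If $|u_i-v_i|\le b_i$ and $|y_i|\le b_i$, we also have $|\zeta_i|\le|y_i|\,\mu_i[v_i-2b_i,v_i+2b_i]$. In all cases, therefore,

$$\zeta_i^2\le2y_i^2\,\mu_i[v_i-2b_i,v_i+2b_i]+\frac{4y_i^2(u_i-v_i)^2}{b_i^2}+\frac{4y_i^4}{b_i^2}. \tag{21}$$

The quantities $a_i,b_i,u_i,v_i$ are $\mathcal F_{m-1}$-measurable, and $X_m$ is independent of $\mathcal F_{m-1}$. By Lemma 3(c),

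$$E(y_i^2\mid\mathcal F_{m-1})\le2\rho_m^2\|a_i\|^2/N,\qquad E(y_i^4\mid\mathcal F_{m-1})\le Ct_m^2\rho_m^2\|a_i\|^4/N.$$

We now sum each term of (21) over $i$ and take expectations.

For the first term, note that given $\mathcal F_{l-2}$ the variable $v_i$ is a constant plus $\langle a_i,X_{l-1}\rangle$, with $a_i$ fixed. Fubini's theorem, Lemma 3(b) and $s_{l-1}\ge1/\varepsilon$ give

$$E(\mu_i[v_i-2b_i,v_i+2b_i]\mid\mathcal F_{l-2})\le C(\beta\delta+\beta^2\varepsilon).$$

By (18), the first term contributes at most $C(\beta\delta+\beta^2\varepsilon)\rho_m^2$.

In the second term the factors $\|a_i\|^2$ cancel. By (19), it contributes at most

$$8\rho_m^2\,E\|u-v\|^2/(\delta\rho_{l-1})^2\le80\varepsilon_l\delta^{-2}\rho_m^2.$$

For the third term, use (18), the inequality $t_m\le t_l$ and (14). It contributes at most

$$C\rho_m^2Nt_l^2/(\delta\rho_{l-1})^2\le C\varepsilon\delta^{-2}\rho_m^2.$$

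Choose $\delta=\varepsilon_l^{1/3}$, and recall that $\varepsilon\le\varepsilon_l\le1$. The left side of (20) then has mean square at most $C\beta^2\varepsilon_l^{1/3}\rho_m^2$, where $C$ is absolute and does not depend on $C_1$. Taking $C_1\ge C$ completes the induction. ∎

### 5.4 Completion of the proof

Apply Lemma 4 with $l=d+1$ and $m=d$, and use (16). We obtain

$$F(S_d)-\theta=\Big\{F(S_{d-1})-\sum_{l<d}U_l\Big\}+\{KB_{d+1}X_d-U_d\}+\Delta,\qquad E\|\Delta\|^2\le\rho_d^2/100.$$

Given $\mathcal F_{d-1}$, the first expression in braces is constant and the second has mean zero. By Lemma 3(d), their sum has mean square at least $\rho_d^2/8$. Hence

$$E\|F(S_d)-\theta\|^2\ge(8^{-1/2}-0.1)^2\rho_d^2\ge c\,\varepsilon(d+1)^{-2}N^{1-2/p+(2/p-1)\kappa^d}.$$

This holds for every value of $Z''$, so it is a lower bound for the risk averaged over the prior, and hence for the maximum risk. Multiply by $N^{-2\alpha'}$ and apply (8). Since $c\,\varepsilon(d+1)^{-2}\ge(K\log n)^{-C3^d}$, Theorem 2 follows. ∎

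## 6 Results for a single pass

### 6.1 A lower bound allowing large gain

Prewhitening can have polynomial gain, and hard thresholding is not a gate. To cover these methods, say that an estimator has *one pass and size $M$* if

$$\hat\theta=\sum_{i=1}^M\varphi_i(\langle a_i,w\rangle)\,b_i, \tag{22}$$

where the $a_i$ and $b_i$ are unit vectors, and the $\varphi_i$ are measurable functions with $|\varphi_i(x)|\le M(1+|x|)$.

Thresholding at fixed thresholds in any orthonormal basis has polynomial size. So do translation-invariant thresholding and the wavelet–vaguelette, vaguelette–wavelet and prewhitening methods, whenever their linear maps have polynomially bounded norms.

**Theorem 3** *For the noise of Section 3, every estimator of the form (22) satisfies*

$$\sup_\Theta R(\hat\theta,\theta)\ge\{\log(Mn)\}^{-C}\,n^{-r_1}.$$

*In particular, the exponent $r_1$ cannot be improved if $M\le\exp(n^{o(1)})$.*

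**Proof.** Put $\ell=\log(Mn)$. We may assume $\ell\le N^{c}$ for a small constant $c$, since otherwise the result follows from (6). This assumption ensures that the numbers $s$ and $s'$ below are at most $N$.

Use the scaling (13), and let a bar denote restriction to level $j_*$. Write $F$ for the scaled estimator at that level, and $R_{\max}$ for its maximum risk over the unit $\ell_p$ ball. By (8), it suffices to prove that $R_{\max}\ge\ell^{-C}N^{-\kappa}$. The scaled functions obey $|\varphi_i(x)|\le e^{C\ell}(1+|x|)$.

*Step 1: one set of spikes disturbs every term.* Let $s$ be a power of 2 that is a sufficiently large constant multiple of $\beta^2\ell$. By Lemma 3(a) and a union bound, there is a set $T$ of size $s$ such that

$$\|\bar a_{i,T}\|^2\ge cs\|\bar a_i\|^2/(\beta^2N)\qquad\text{whenever }\|Q\bar a_i\|\le\|\bar a_i\|/10.$$

Let $G$ be supported on $T$, with independent $N(0,s^{-2/p}/16)$ entries, independent of the noise. Let $\sigma_i>0$ be the standard deviation of $\langle a_i,G+Z+Z'\rangle$. Use the contribution of $G$ for the indices just described, and that of $Z$ for the others. This gives

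$$\sigma_i\ge\tau\|\bar a_i\|\quad\text{for all }i,\qquad\tau=c\,\ell^{-7}N^{-1/2}.$$

By Hölder's inequality and Gaussian concentration, $P(\|G\|_p>\frac12)\le e^{-s/2}$. If $\|v\|_p\le\frac12$, the error $F(G+v+Z+Z')-G-v$ has fourth moment at most $e^{C\ell}$. Applying Cauchy–Schwarz on the exceptional event, we find

$$E\|F(G+v+Z+Z')-G-v\|^2\le R_{\max}+N^{-2}=:\tilde R. \tag{23}$$

*Step 2: the bias is nearly a polynomial.* Put $\Phi_i(x)=E\varphi_i(x+\sigma_i\xi)$, with $\xi$ standard normal. The mean of the error in (23) is

$$m(v)=\sum_i\Phi_i(\langle\bar a_i,v\rangle)\bar b_i-v,$$

so $\|m(v)\|^2\le\tilde R$. The derivative of $m$ at zero is $B-I$, where $B=\sum_i\Phi_i'(0)\bar b_i\bar a_i^T$.

Differentiating the normal density produces Hermite polynomials, and Cauchy–Schwarz gives

$$|\Phi_i^{(k)}(x)|\le e^{C\ell}\sqrt{k!}\,\sigma_i^{-k}\qquad\text{for }|x|\le1.$$

Call $v$ *good* if $\|v\|_p\le\frac12$ and $|\langle\bar a_i,v\rangle|\le\sigma_i$ for all $i$. For good $v$, consider the function $y\mapsto m(yv)$ on $[-1,1]$. It differs from its Taylor polynomial of degree $k-1$ by at most $e^{C\ell}/\sqrt{k!}$. This is at most $N^{-1}$ for a suitable $k\le C\ell$.

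Bernstein's inequality states that $|P'(0)|\le k\max_{[-1,1]}|P|$ for a polynomial $P$ of degree at most $k$. Applying it to each one-dimensional projection of the Taylor polynomial yields

$$\|(B-I)v\|\le2k\tilde R^{1/2}\qquad\text{for good }v. \tag{24}$$

Take $v\sim\pi(s',t')$, where $t'=\frac12(s')^{-1/p}$ and $s'$ is the least power of 2 for which $t'\le\tau/\ell$. Then

$$\rho^2=s'(t')^2/3\ge c\,\ell^{-8}N^{-\kappa}.$$

By Hoeffding's inequality, $v$ fails to be good with probability at most $2Me^{-\ell^2/2}\le1/(6N)$. Since $\|v\|^2\le3\rho^2$, this event contributes at most half of $E\|(B-I)v\|^2=N^{-1}\rho^2\|B-I\|_F^2$. Hence (24) gives

$$\|B-I\|_F^2\le8k^2N\tilde R/\rho^2. \tag{25}$$

*Step 3: the noise limits the slope.* Gaussian integration by parts shows that

$$E[\{F(G+Z+Z')-G\}Z^T]=N^{-1}BQ.$$

In an orthonormal basis of the range of $Q$, the coordinates of $\sqrt NZ$ are orthonormal random variables. Bessel's inequality and (23) therefore give $\|BQ\|_F^2\le N\tilde R$. Together with (25) and Lemma 2, this yields

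$$N/8\le\tfrac12\|Q\|_F^2\le\|BQ\|_F^2+\|B-I\|_F^2\le N\tilde R\,(1+8k^2/\rho^2).$$

Thus $\tilde R\ge c\,\ell^{-10}N^{-\kappa}$. The term $N^{-2}$ in $\tilde R$ is negligible by comparison, and the theorem follows. ∎

### 6.2 The worst case over stationary noise

When $p=1$ we have $r_1=r\{1-1/(4\alpha)\}$. So, for our noise, one pass can attain only the power $1-1/(4\alpha)$ of the minimax risk. The next result shows that this power can always be attained. It is therefore the exact worst-case exponent, and it equals $3/4$ when $\alpha=1$.

**Theorem 4** *Let $p=1$ and $\alpha\ge1$. For every positive definite circulant covariance $\Gamma$, there is a soft threshold estimator of the form (22), with $M\le n^C$, such that*

$$\sup_\Theta R(\hat\theta,\theta)\le C\sqrt{\log n}\;(R^*)^{1-1/(4\alpha)}.$$

**Proof.** For $0\le j\le J$, let $E_j$ be the space of signals with frequencies $|\nu|<2^{j+1}/3$, viewed in the wavelet domain. By (2), it contains the constant and all levels below $j$, and is orthogonal to all levels above $j$. Consequently $\Theta$ contains the Euclidean ball of radius $2^{-j\alpha}$ in $E_j$.

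By stationarity, the noise in $E_j$ is independent of the remaining noise. Let its covariance have eigenvalues $v_i$, with sum $T_j$. In the corresponding eigenbasis, the ball contains the rectangle with squared half-sides $v_i\min(1,2^{-2j\alpha}/T_j)$. Independent two-point priors on this rectangle give

$$R^*\ge c_0\min(2^{-2j\alpha},T_j)$$

for an absolute constant $c_0>0$.

If $R^*\ge c_0$, the zero estimator suffices. Otherwise take the largest $j\le J$ with $c_02^{-2j\alpha}>R^*$. Then $T_j\le R^*/c_0$, so we may keep the constant coefficient and the levels below $j$ at a cost of $CR^*$.

If $j=J$, this finishes the proof. If $j<J$, maximality gives $2^{-2j\alpha}\le CR^*$. The remaining coefficients then have total $\ell_1$ norm at most

$$C2^{-j(\alpha-1/2)}\le C(R^*)^{1/2-1/(4\alpha)}. \tag{26}$$

For a linear functional over a compact convex set in Gaussian noise, the minimax affine mean square error is at most $1.25$ times the unrestricted one (Donoho, 1994). As $\Theta$ is symmetric, each remaining coefficient therefore has a linear estimator $\tilde\theta_i$ whose bias and standard deviation are at most $\omega=(1.25R^*)^{1/2}$ throughout $\Theta$.

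Soft threshold these estimators at $\lambda=\omega(1+\sqrt{2\log n})$. Normal tail bounds give $E\eta_s(\tilde\theta_i-\theta_i,\lambda)^2\le C\omega^2/n$. By (7), the total risk on these coefficients is at most $4\lambda\sum_i|\theta_i|+C\omega^2$. The risk bound now follows from (26).

Finally, $\Theta$ contains $n^{-\alpha}$ times each coordinate vector. The bound on the bias therefore bounds the weights of each $\tilde\theta_i$ by $Cn^\alpha$, and so the size is polynomial. ∎

### 6.3 Conclusions and remarks

We can now compare the two procedures discussed by Johnstone and Silverman. The level-dependent estimator $\hat\theta^{\rm lev}$ is the rule in (4). The prewhitening estimator is

$$\hat\theta^{\rm pre}=V^{1/2}\eta_s(V^{-1/2}w,\sqrt{2\log n}).$$

**Proposition** *For the noise of Section 3,*

$$\sup_\Theta R(\hat\theta^{\rm lev},\theta)\le C(\log n)\,n^{-r_1},\qquad\sup_\Theta R(\hat\theta^{\rm pre},\theta)\ge c(\log n)^{-6}\,n^{-r_0}.$$

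**Proof.** At the central levels, $\sigma_i^2\le2h/n\le CN^{-2\alpha'-1}$. The sum of $\theta_i^2\wedge\sigma_i^2$ over these levels is thus at most $CN^{-2\alpha'-\kappa}\le Cn^{-r_1}$. The first bound follows from (4) and (5).

For the second, let $\theta$ have a single nonzero coefficient, equal to $N^{-\alpha'}$, at level $j_*$. On this level $V=n^{-1}(I+hQ)$. Hence $V^{-1/2}\theta=n^{1/2}N^{-\alpha'}a$, where $\|Qa\|\le h^{-1/2}$ and, by Lemma 2, $\|a\|\ge\frac12$.

By Lemma 2 again, at least $N/(32\beta^2)$ entries of $V^{-1/2}\theta$ exceed $cN^{1/p-1/2}$ in modulus, and so exceed the threshold. At each of these, the observation and its thresholded value have covariance at least $\frac12$, by Stein's identity. The thresholded value therefore has variance at least $\frac14$.

The whitened coordinates are independent, and $V_{ii}\ge h/(4n)$ at level $j_*$. The total variance of $\hat\theta^{\rm pre}$ is thus at least $cNh/(n\beta^2)\ge c\beta^{-2}n^{-r_0}$. ∎

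For this noise, then, level-dependent thresholding is better than prewhitening by a power of $n$. No one-pass estimator of size $\exp(n^{o(1)})$ improves on its exponent, and it has the optimal oracle constant. Nevertheless, a second pass reduces its maximum risk by a power of $n$, and each further fixed pass does the same. Optimality relative to the keep-or-kill benchmark does not imply near minimaxity over Besov bodies, even when $k_n\to1$.

The noise (9) has a highly irregular spectrum near the critical resolution level. There is thus no conflict with the positive results of Johnstone (1999) and Kalifa and Mallat (2003).

Three restrictions should be kept in mind.

1. The lower bounds concern nonrandom maps and thresholds. Block rules and data-driven thresholds are covered only when they can be written in the form (3) or (22).
2. For $d\ge2$, we have determined the exponent only for gates and for gain $n^{o(1)}$. Allowing arbitrary polynomial weights at every depth may meet the circuit-complexity barriers described by Vardi and Shamir (2020).
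3. Theorem 4 identifies the worst stationary noise only for $d=1$ and $p=1$. We do not know whether (9) is also the worst case for other values of $d$ and $p$.
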